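\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{natbib}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\Oo}{\mathrm{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf Estimating Pathway Effects Under Misspecified Hazards with Markov Multi-State Data: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transition-, event-, and path-targeted effects compare multi-state processes that take each transition hazard from one of two treatment arms. The one-step estimator of \citet{deng2026} tolerates a misspecified hazard when all the models entering its weight are correct. We show that the Markov property allows this requirement to be weakened, and we determine how far. For every acyclic state graph and every regime, we give a graphical condition on the set of misspecified models that is necessary and sufficient for uniformly consistent estimation of the counterfactual cumulative incidence. Under the condition, a weighting estimator converges at a polynomial rate. Some of the new cases admit the rate $n^{-1/2}$, while in another the optimal rate is $n^{-1/3}$. We also construct a single estimator that is not told which models are wrong. It is uniformly consistent in all the cases of the earlier multiple robustness theorem and in a further family, and it keeps the efficiency of the one-step estimator when every model is correct.
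\end{abstract}

\section{Introduction} \label{sec:intro}

In a trial with several intermediate events, an analysis of treatment pathways needs a model for every transition and for censoring in every state, in both arms. Some of these models will be wrong. In the LEADER trial, for example, a patient could have a cardiovascular event, then a microvascular event, and then die \citep{marso2016}. Suppose that the model for death after both events is wrong, and so is the model for dropout between the two events. The first error calls for a weighting correction, and the second corrupts the weights. Can the effect on mortality still be estimated, and which other combinations of errors can be overcome?

\citet{deng2026} define targeted effects through regimes that borrow each transition hazard from a chosen arm. Their Theorem 2 lists combinations of errors under which a one-step estimator is consistent, and their Theorem 3 shows that it attains the nonparametric efficiency bound. The combination above is not on the list. They also study an extended Markov submodel, whose efficient estimator has no multiple robustness guarantee. Related robust estimators exist for separable effects \citep{martinussen2023, breum2024}, occupation probabilities \citep{maltzahn2026}, and longitudinal treatments \citep{molina2017, luedtke2017}. General conditions for doubly robust estimating functions are given by \citet{robins2001} and \citet{ying2024}. The Markov property is known to improve efficiency \citep{kallus2020}, and it can serve as a working model for augmentation \citep{mao2026}. We are not aware of a description of the errors that it makes tolerable.

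We require consistency uniformly over the misspecified functions, with no smoothness in the covariates, following \citet{robins1997}. Without uniformity, the question could be avoided by replacing each doubtful model with a universally consistent learner. The source of the additional robustness is simple. Under the Markov property, the hazards out of a state can be learned from patients who arrived there in any way. We may use only those who took a well-modeled route, or who crossed a badly modeled state too quickly for selection to act. The second device is related to identification from short durations in frailty models \citep{elbers1982, abbring2003}.

Our results are threefold. First, we characterize the sets of misspecified models that permit uniformly consistent estimation (Theorem \ref{thm:range}). Second, we show that the gain is due to the restriction on the history, and that it may come with a slower rate (Propositions \ref{prop:np} and \ref{prop:rates}). Third, for Markov data we give one estimator that covers the list of \citet{deng2026}, covers further cases including the one above, and keeps their efficiency result (Theorem \ref{thm:mr}). The list grows strictly, for every regime, whenever some path to the target has two intermediate states. Proofs are in the Supplementary Material.

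\section{Misspecification Scenarios for Multi-State Data} \label{sec:frame}

\subsection{Notations and Estimands}

Let $(\mathcal{G},\mathcal{E})$ be an acyclic directed graph on $K$ states, all reachable from the initial state O. Events that can occur in either order are accommodated by recording the set, or the order, of past events in the state. A state $l$ \textit{precedes} $m$ if a path of positive length leads from $l$ to $m$. We represent censoring by an additional absorbing state c. The \textit{exits} of a transient state $l$ are its transitions in $\mathcal{E}$ together with $(l,\mathrm{c})$.

We observe $n$ independent copies of $Z=(W,A,\overline{X})$, consisting of covariates, a binary treatment, and the trajectory on $[0,t^*]$. Let $\pi(a\mid w)$ be the propensity score and $\lambda_e^a$ the hazard of exit $e$ in arm $a$.

\begin{assumption}[Bounded hazards with restricted history] \label{ass:model}
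Each hazard has the form $\lambda_e^a(s\mid w,u)$, where $s$ is the time since baseline and $u$ is the time of entry into the current state. For a constant $C\geq3$, transition hazards lie in $[1/C,C]$, censoring hazards lie in $[0,C]$, all hazards are $C$-Lipschitz in $u$, and $\pi(a\mid w)\geq1/C$.
\end{assumption}

The dependence on $s$ and $w$ need only be measurable. We call the law \textit{Markov} if the hazards are free of $u$.

Fix a time $t\in(0,t^*]$, a regime $\overline{a}=(a_e:e\in\mathcal{E})$, and a target $j$, which is a state other than O or a set of terminal states. A transition $e$ is \textit{borrowed} from arm $a_e$; censoring is never borrowed. The hypothetical process runs with the borrowed hazards. Given $W=w$, let $V_l(u)$ be its probability of reaching $j$ by $t$ after entering $l$ at $u$. Then $V_j=1$, the states preceding $j$ satisfy
\begin{equation}\label{eq:V}
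V_l(u)=\sum_{(l,g)\in\mathcal{E}}\int_u^t \exp\Bigl\{-\sum_{(l,g')\in\mathcal{E}}\int_u^v\lambda_{lg'}^{a_{lg'}}(s\mid w,u)\dd s\Bigr\}\lambda_{lg}^{a_{lg}}(v\mid w,u)\,V_g(v)\dd v,
\end{equation}
and $V_l=0$ for the remaining states. The estimand is $\theta=\E\{V_\Oo(0)\}$. Under ignorability, random censoring, positivity, and consistency, it equals the counterfactual cumulative incidence $F_j^{\overline{a}}(t)$ \citep[Theorem 1]{deng2026}. Targeted effects are differences of such quantities.

\subsection{Scenarios}

The nuisance vector $\eta$ has one component for $\pi$ and one for each pair $(a,e)$ of an arm and an exit. A \textit{scenario} $\cS$ is a set of components whose models may be wrong. We call these components \textit{suspect} and the others \textit{trusted}. Given working values $\eta^*$, let $\mathcal{P}(\cS,\eta^*)$ be the set of laws satisfying Assumption \ref{ass:model} whose trusted components agree with $\eta^*$.

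We call a scenario \textit{classical} if it is covered by Theorem 2 of \citet{deng2026}, that is, if either
\begin{enumerate}[(1)]
\item every borrowed hazard $\lambda_e^{a_e}$ is trusted; or
\item the propensity score and the censoring hazards are trusted, and whenever $\lambda_e^{a_e}$ is suspect for a transition $e$ out of $m$, every transition $e'$ with $a_{e'}\neq a_e$ out of $m$ or out of a state preceding $m$ is trusted in both arms.
\end{enumerate}
Their bias identity (Section E.5 of their supplement) gives the following fact, which we will use. The uncentered efficient influence function evaluated at $\eta^*$ is bounded, and its conditional mean given $W$ is $V_\Oo(0)$ throughout $\mathcal{P}(\cS,\eta^*)$ for every classical $\cS$. Their robustness is therefore uniform in our sense.

\subsection{Admissible Scenarios}

A state is \textit{active in arm $a$} if it precedes $j$ and has an exit that is borrowed from arm $a$ and suspect in that arm. These are the states whose hazards must be learned from the data by weighting.

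Let $m$ be active in arm $a$. In this paragraph, the words active, suspect, and trusted refer to that arm. Working backward through the graph, we define three sets of states preceding $m$:
\begin{itemize}
\item $l\in\cR_m$ if some trusted exit of $l$ ends in $\cR_m\cup\{m\}$.
\item $l\in\cH_m$ if $l\in\cR_m$, and either some trusted exit of $l$ ends in $\cH_m$ or every suspect exit of $l$ ends in $\cH_m$. The latter holds if $l$ has no suspect exit.
\item $l\in\cD_m$ if $l$ is inactive and some exit ends in $\cD_m\cup\{m\}$, or if $l$ is active, $l\notin\cR_m$, and some trusted exit ends in $\cD_m$.
\end{itemize}
We also group the exits of a state into \textit{channels}. Each suspect exit is a channel by itself, and the trusted exits together form one channel. A channel is \textit{open} to $m$ if it contains an exit ending in $\cH_m$, and \textit{blocked} otherwise.

To interpret these sets, recall that likelihood ratio weights can replace a known intensity by another one \citep{roysland2011}. The analyst thus controls the trusted exits, while nature controls the suspect ones. From $\cR_m$, a patient can be sent to $m$ almost at once. From $\cH_m$, a patient can be held and then delivered to $m$ at any chosen time, whatever nature does; this is the winning region of a safety game \citep{gradel2002}. The set $\cD_m$ records where the hypothetical process demands such a delayed delivery.

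\begin{definition}[Admissibility] \label{def:adm}
A scenario is admissible if the following conditions hold.
\begin{enumerate}[(C1)]
\item If some state is active, then the propensity score is trusted.
\item No state active in one arm equals or precedes a state active in the other arm.
\item At a state active in arm $a$, every exit that is suspect in arm $a$ is borrowed from arm $a$.
\item For every active $m$, if $\Oo\in\cD_m$ then $\Oo\in\cH_m$. Moreover, if a state $l$ active in the same arm has an exit into $\cD_m$ whose channel is blocked, then all other channels of $l$ are open to $m$.
\end{enumerate}
\end{definition}

One blocked channel is allowed in (C4) because the exit densities of a state and its survival function satisfy one linear identity. The definition can be checked by one backward pass through the graph for each active state.

Every classical scenario is admissible. In case (1), no state is active. In case (2), conditions (C1)--(C3) are immediate, and the inactive states preceding $m$ have no suspect exit in the arm of $m$. Backward induction then gives $\cD_m\subseteq\cH_m$, which implies (C4).

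\section{Estimation and Inference} \label{sec:estim}

\subsection{Weighting Representation}

Let $r$ be the largest number of transitions on a path from O to an active state, with $r=0$ if no state is active. We write $C'$ for constants that depend only on $K$, $C$, and $t^*$.

\begin{lemma}[Weighting representation] \label{lem:weight}
Suppose that Assumption \ref{ass:model} holds and $\cS$ is admissible. For each $h\in(0,1]$ there is a function $\psi_h(Z)$, computed from the trusted components alone, such that
\[
|\psi_h|\leq C'h^{-r},\qquad |\E(\psi_h\mid W)-V_\Oo(0)|\leq C'h .
\]
This remains true if, in each arm, the suspect hazards at states inactive in that arm depend on the whole history, within the same bounds.
\end{lemma}

Supplementary Material A.1 constructs $\psi_h$ by a backward recursion. The bandwidth $h$ is the length of the time window in which a patient must take a prescribed exit in order to receive weight.

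\subsection{Estimation in a Given Scenario}

Suppose that the trusted components are fitted on an independent sample, that the fits obey Assumption \ref{ass:model}, and that each has error at most $\varepsilon_n$. The error is measured by $\E|\widehat\pi-\pi|(1\mid W)$ or by $\E\sup_u\int_u^{t^*}|\widehat\lambda_e^a-\lambda_e^a|(s\mid W,u)\dd s$. Let $\widehat\theta=\pn\widehat\psi_h$ be the sample mean of the fitted $\psi_h$, with $h=1\wedge(n^{-1/2}+\varepsilon_n)^{1/(r+1)}$.

\begin{theorem}[Exact range of robustness] \label{thm:range}
Let $\cS$ be any scenario.
\begin{enumerate}[(1)]
\item If $\cS$ is admissible, then under Assumption \ref{ass:model},
\[
\E|\widehat\theta-\theta|\leq C'(n^{-1/2}+\varepsilon_n)^{1/(r+1)} .
\]
\item If $\cS$ is not admissible, then there are Markov working values $\eta^*$ and a constant $\gamma>0$ such that, for every $n$ and every estimator $T_n$,
\[
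\sup_{P\in\mathcal{P}(\cS,\eta^*)}P\{|T_n-\theta(P)|\geq\gamma\}\geq 1/2 .
\]
The estimator may use $\cS$ and $\eta^*$. The supremum may be restricted to Markov laws with any given nonatomic distribution of $W$.
\end{enumerate}
\end{theorem}

Thus there is either a polynomial rate for all values of the trusted components, or no uniform consistency for some of them. The proof of part (2) rests on the fact that a process following a rigid timetable is an exact signed mixture of Markov processes with hazards in $[1/2,2]$. The impossibility therefore does not come from a lack of overlap.

Without a restriction on the history, condition (C3) must also hold at every earlier state.

\begin{proposition}[Unrestricted histories] \label{prop:np}
Suppose that suspect hazards may depend on the whole history. Let some state active in arm $a$ be preceded by a state with an exit that is suspect in arm $a$ and not borrowed from it. Then the lower bound of Theorem \ref{thm:range}(2) holds over this larger model.
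\end{proposition}

Together with (C1)--(C3), this recovers the classical requirement, apart from hazards that enter neither the estimand nor the weights of the active states. A substantial extension of the classical list must therefore use a restriction such as Assumption \ref{ass:model}.

The exponent in Theorem \ref{thm:range}(1) can often be improved. A \textit{stretch} is a path from O or from an active state to an active state $m$ that contains at least one inactive state and has no active state in its interior. It is \textit{clean} if its inactive states have no suspect exit in the arm of $m$.

\begin{proposition}[Rates] \label{prop:rates}
\begin{enumerate}[(1)]
\item Suppose that (C1)--(C3) hold. Suppose also that every stretch can be replaced by a clean stretch that has the same ends, is no longer, and starts with the same channel if its first state is active. Then a bounded function of $Z$ and the trusted components is unbiased for $\theta$, and its fitted sample mean has mean absolute error at most $C'(n^{-1/2}+\varepsilon_n)$.
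\item Consider the chain $\Oo\to1\to2\to j$ with every transition borrowed from arm $a$. Let $\cS$ consist of the arm-$a$ hazards of $(\Oo,\mathrm{c})$ and $(2,j)$, and let $\eta^*$ have all hazards equal to $1$ and $\pi=1/2$. The minimax mean absolute error over $\mathcal{P}(\cS,\eta^*)$, and over its Markov laws, is of exact order $n^{-1/3}$.
\end{enumerate}
\end{proposition}

\subsection{Multiple Robustness and Efficiency}

The estimator $\widehat\theta$ needs to know the scenario. To remove this need, we use a second consequence of the Markov property: variation in entry times can reveal an error in a hazard, however irregularly that error depends on the covariates.

The \textit{core} of arm $a$ consists of the states that equal or precede a state active in that arm.

\begin{definition}[Verifiability]
An admissible scenario is verifiable if, in each arm, every core state with a suspect exit differs from $\Oo$, has exactly one suspect exit, and can be reached from $\Oo$ by trusted transitions.
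\end{definition}

Let $\mathfrak{F}$ be the family of all classical or verifiable scenarios. Suppose that $\Oo\to l\to m$ is a path, $m$ precedes $j$, and $e$ is a transition out of $m$. The scenario made of $\lambda_e^{a_e}$ and the censoring hazard of $l$ in arm $a_e$ is then verifiable and not classical.

We now work with Markov laws. Let $\mathcal{K}$ be the set of possible nuisance vectors at one covariate value. Its metric is the absolute difference between the propensity scores plus the uniform distances between the \textit{cumulative} hazards. For $\eta\in\mathcal{K}$, let $P_\eta$ be the law of $(A,\overline{X})$ and let $\theta(\eta)=V_\Oo(0)$.

A distribution $\Pi$ of pairs $(\eta^*,\eta)\in\mathcal{K}^2$ describes how working and true values vary over patients. It determines the number $\theta(\Pi)=\int\theta(\eta)\dd\Pi$ and the law $Q_\Pi$ of $(\eta^*,A,\overline{X})$, where $(A,\overline{X})$ is drawn from $P_\eta$. Let $\mathcal{M}$ be the set of $\Pi$ for which there is an $\cS\in\mathfrak{F}$ such that $\eta$ and $\eta^*$ agree outside $\cS$ almost surely. We code a trajectory by its state sequence and a point of the closed simplex of jump times, and put
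\[
d(Q,Q')=\sum_{k\geq1}2^{-k}|Qf_k-Q'f_k|,
\]
where $(f_k)$ is uniformly dense among the $1$-Lipschitz functions bounded by $1$.

Choose $\rho_n\to0$ with $\sqrt{n}\rho_n\to\infty$. The estimator has three steps.
\begin{enumerate}[(i)]
\item Fit $\widehat\eta(w)\in\mathcal{K}$ on half of the sample. A fitted cumulative hazard with jumps can be replaced by a nearest allowed one, which at most doubles its error. Let $\widehat{Q}$ be the empirical law of $(\widehat\eta(W),A,\overline{X})$ on the other half.
\item Consider the $\Pi\in\mathcal{M}$ for which $d(Q_\Pi,\widehat{Q})$ is within $\rho_n$ of its minimum. Take the smallest interval containing their values $\theta(\Pi)$, and widen it by $\rho_n$ on each side to obtain $I_n$.
\item Let $\check\theta$ be the point of $I_n$ nearest to the one-step estimator $\widetilde{F}_j^{\overline{a}}(t)$ of \citet{deng2026}.
\end{enumerate}
Step (ii) adapts minimum distance estimation of a mixing distribution \citep{deely1968}. For each scenario, it is a convex problem in $\Pi$. Let $\varepsilon(\cS)$ be the distance between $\widehat\eta(W)$ and $\eta(W)$ in the components outside $\cS$, averaged over $W$ with the fit held fixed.

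\begin{theorem}[Multiple robustness and efficiency] \label{thm:mr}
Suppose that the law is Markov and satisfies Assumption \ref{ass:model}.
\begin{enumerate}[(1)]
\item There is a function $\varpi$, with $\varpi(x)\to0$ as $x\to0$, that depends on neither the law nor the fitting method, such that
\[
\E|\check\theta-\theta|\leq\varpi\Bigl\{n^{-1/2}+\rho_n+\min_{\cS\in\mathfrak{F}}\E\,\varepsilon(\cS)\Bigr\}.
\]
\item If $\varepsilon(\cS)=o_p(\rho_n)$ for some $\cS\in\mathfrak{F}$ and $\widetilde{F}_j^{\overline{a}}(t)-\theta=O_p(n^{-1/2})$, then $\check\theta=\widetilde{F}_j^{\overline{a}}(t)$ with probability tending to one.
\end{enumerate}
\end{theorem}

Part (1) needs only the cumulative hazards of the correct models to converge. It asks nothing of the fitted hazard ratios between arms, and the wrong fits need not have limits. For part (2), take $\rho_n=1/\log n$, so that any polynomial rate for the fits suffices. Under the conditions of Theorem 3 of \citet{deng2026}, $\sqrt{n}(\check\theta-\theta)$ is then asymptotically normal with variance equal to the nonparametric efficiency bound, and their standard errors apply.

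The family $\mathfrak{F}$ cannot in general be replaced by the family of all admissible scenarios.

\begin{proposition}[Incompatible scenarios] \label{prop:incomp}
In the setting of Proposition \ref{prop:rates}(2), let $\cS'$ be the classical scenario consisting of the arm-$a$ hazards of $(\Oo,1)$ and $(2,j)$. No estimator is uniformly consistent over the Markov laws in $\mathcal{P}(\cS,\eta^*)\cup\mathcal{P}(\cS',\eta^*)$.
\end{proposition}

\section{Application to the LEADER State Structure} \label{sec:app}

We apply the criterion to two graphs used by \citet{deng2026}; we do not reanalyze their data. Their LEADER analysis has five transient states: O, a nonfatal cardiovascular event E, a microvascular event M, and the ordered pairs EM and ME. The target is death. Suppose that EM is the only active state, that it is active only in arm $a$, and that (C1) and (C3) hold.

Here $\Oo\in\cD_{\mathrm{EM}}$, so admissibility means that $\Oo\in\cH_{\mathrm{EM}}$. This holds exactly when, in arm $a$, the transitions $\Oo\to\mathrm{E}$ and $\mathrm{E}\to\mathrm{EM}$ are trusted and \textit{at least one} of O and E has no suspect exit. The classical condition requires that neither have one. If O has none, we use patients whose two events occur close together. If E has none, we use patients whose first event occurs soon after baseline. The scenario of the Introduction, in which dropout from E is the only other suspect component, is verifiable. For Markov data, Theorem \ref{thm:mr} covers it without prior knowledge of the errors.

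In their simulation, the hazard of death depends on which events have occurred but not on their order, so EM and ME merge into one state B. The regime borrows the transitions into the first type of event, say E, from arm 1 and all others from arm 0. Suppose that the arm-0 hazards of death from B, of $\mathrm{M}\to\mathrm{B}$, and of censoring in M are all wrong. This scenario is not classical. However, the stretch $\Oo\to\mathrm{M}\to\mathrm{B}$ can be replaced by the clean stretch $\Oo\to\mathrm{E}\to\mathrm{B}$. Proposition \ref{prop:rates}(1) gives the rate $n^{-1/2}$ when the trusted models converge at that rate.

\section{Discussion} \label{sec:discus}

A Markov assumption can be used to pool histories, which lowers variance, or to select histories, which removes bias. Theorem \ref{thm:range} determines every set of errors that can be overcome. The weights may concentrate on few patients, and Proposition \ref{prop:rates}(2) shows that this cost is sometimes unavoidable. The new guarantees also require the true hazards at active states to satisfy the restriction on the history, even though their working models are wrong.

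Several questions remain open. We have not found the optimal rate in every admissible scenario. We do not claim that $\mathfrak{F}$ is a maximal family for one estimator, and Theorem \ref{thm:mr}(1) gives neither an explicit rate nor a confidence interval under misspecification. Finally, our components vary independently on an acyclic graph. Recurrent states, or hazards shared between states, may allow further scenarios.

\newpage
\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\large\bf Supplementary Material}
\end{center}

\section{Proofs of theoretical results}

\subsection{Proofs of Lemma \ref{lem:weight} and Theorem \ref{thm:range}(1)}

Fix $w$, and call a function \textit{known} if it is computed from the trusted components. Steps 1 and 2 take place in a fixed arm $a$. For a state $l$ entered at $u$, let $x(u,v)$ be the survival function generated by its suspect exits alone. Put $x_e=x\lambda_e^a$ for a suspect exit $e$ and $x_e=x$ for a trusted one. Then
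\begin{equation}\label{eq:balance}
x(u,u)=1,\qquad -\partial_v x(u,v)=\sum_{e\text{ suspect}}x_e(u,v).
\end{equation}
The density of leaving $l$ at $v$ by a transition $e$ is $x_e(u,v)b_e(u,v)$, where $b_e$ is known and bounded away from zero.

Let $r(l)$ be the largest length of a path from $l$ to an active state, or zero if there is none. A quantity $\Phi$ is \textit{recoverable from $(l,u)$} if, for every $h\in(0,1]$, some known function of the subsequent trajectory is bounded by $C'h^{-r(l)}$ and has mean within $C'h$ of $\Phi$, given any past that enters $l$ at $u$. All the functions constructed below are jointly measurable in their parameters, and the constants are uniform. Recoverability is preserved by finite sums and by integration against bounded known coefficients. Steps 1 and 2 allow $x$ to depend on the past, which gives the last assertion of the lemma.

\paragraph{Step 1: one transition.}
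Let $e=(l,g)\in\mathcal{E}$. For each $v$, let $\Phi_v$ be bounded, free of the past, and recoverable from $(g,v)$ by a function $\psi_v$. Assign the value $\psi_v/b_e(u,v)$ to a trajectory that leaves by $e$ at $v\leq t$, and zero to all others. This shows that
\begin{equation}\label{eq:rule1}
\int_u^t x_e(u,v)\Phi_v\dd v\quad\text{is recoverable from }(l,u).
\end{equation}
Suppose further that $e$ is trusted, that $g$ equals or precedes an active state, and that $\Phi_v$ is Lipschitz in $v$ with $\Phi_t=0$. Extend $\Phi_v$ by zero beyond $t$. Restrict the exit time to $[v,v+h]$ and divide the weight by $h$. Since $x(u,\cdot)$ is Lipschitz and $r(l)\geq r(g)+1$,
\begin{equation}\label{eq:rule2}
x(u,v)\Phi_v\quad\text{is recoverable from }(l,u)\text{ for each }v\in[u,t].
\end{equation}

\paragraph{Step 2: delivery at a chosen time.}
Let $m$ be active. Let $\Phi(s)$ be Lipschitz, zero at $t$, free of the past, and recoverable from $(m,s)$. For $u\leq v\leq s\leq t$ and bounded known $\beta$, the following are recoverable from $(l,u)$:
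\begin{enumerate}[(a)]
\item $x(u,s)\Phi(s)$, if $l\in\cR_m$;
\item $x(u,v)\Phi(s)$, if the trusted channel of $l$ is open to $m$;
\item $\Phi(s)\int_u^s\beta(v)x_e(u,v)\dd v$, if the suspect exit $e$ is open to $m$;
\item $\Phi(s)$, if $l\in\cH_m$.
\end{enumerate}
We use backward induction on $l$. If $g\in\cR_m$, then (a) with $u=s$ shows that $\Phi(s)$ is recoverable from $(g,s)$. Hence \eqref{eq:rule2} gives (a) for $l$. If $g\in\cH_m$, then (d) shows that $\Phi_v=\Phi(s\vee v)$ is recoverable from $(g,v)$ for every $v$. Hence \eqref{eq:rule2} gives (b), and \eqref{eq:rule1} gives (c). For (d), if the trusted channel is open, use (b) with $v=u$. Otherwise every suspect exit is open and $l\in\cR_m$. By \eqref{eq:balance}, $1=x(u,s)+\sum_{e\text{ suspect}}\int_u^s x_e(u,v)\dd v$, so (a) and (c) apply.

\paragraph{Step 3: decomposition of the incidence.}
By (C2), every active state belongs to one arm, and all active states after it belong to the same arm. We claim that
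\begin{equation}\label{eq:decomp}
V_l(u)=c_l(u)+\mathbf{1}\{l\text{ active}\}\Phi_l(u)+\sum_{m:\,l\in\cD_m}\int_u^t p_{lm}(u,s)\Phi_m(s)\dd s .
\end{equation}
Here $c_l$ and $p_{lm}$ are known and bounded, $p_{lm}$ is Lipschitz in $u$, and each $\Phi_m$ has the properties required in Step 2 in the arm of $m$.

The claim is trivial unless $l$ precedes $j$. Suppose that it holds at the states after $l$. If $l$ is inactive, the exit densities in \eqref{eq:V} are known, bounded, and Lipschitz in $u$. Substituting \eqref{eq:decomp} into \eqref{eq:V} and exchanging integrals proves the claim for $l$.

Let $l$ be active in arm $a$. By (C2) and (C3), equation \eqref{eq:V} takes the form
\[
V_l(u)=\sum_{e=(l,g)\in\mathcal{E}}\int_u^t k_e(u,v)x_e(u,v)V_g(v)\dd v,
\]
where $k_e$ is known, bounded, and Lipschitz in $u$. For suspect $e$, the factor $k_e$ is a survival function and is also Lipschitz in $v$. After substituting \eqref{eq:decomp} for $V_g$, the terms with $c_g$ and $\Phi_g$ are recoverable by \eqref{eq:rule1}. Each other term has $g\in\cD_m$ and is an integral over $s$ of
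\begin{equation}\label{eq:term}
\Phi_m(s)\int_u^s\beta(v)x_e(u,v)\dd v,\qquad \beta(v)=k_e(u,v)p_{gm}(v,s).
\end{equation}
If the channel of $e$ is open, \eqref{eq:term} is recoverable by (b) or (c). Otherwise all other channels are open by (C4), and there are three cases. In them, $e'$ runs over suspect exits.
\begin{itemize}
\item If $e$ is suspect, write $x_e=-\partial_vx-\sum_{e'\neq e}x_{e'}$. The sum is handled by (c). Since $\beta$ is Lipschitz,
\[
-\int_u^s\beta\,\partial_vx\dd v=\beta(u)x(u,u)-\beta(s)x(u,s)+\int_u^s\beta'(v)x(u,v)\dd v,
\]
and each term on the right is handled by (b).
\item If $e$ is trusted and $l\in\cR_m$, write $x(u,v)=x(u,s)+\sum_{e'}\int_v^s x_{e'}(u,v')\dd v'$, and use (a) and (c).
\item If $e$ is trusted and $l\notin\cR_m$, write $x(u,v)=1-\sum_{e'}\int_u^v x_{e'}(u,v')\dd v'$. The sum is handled by (c). In this case $l\in\cD_m$, and we add the remaining coefficient $\int_u^s\beta(v)\dd v$ to $p_{lm}(u,s)$. It is known, bounded, and Lipschitz in $u$.
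\end{itemize}
Set $c_l=0$, and let $\Phi_l$ be the sum of the recoverable terms. Then \eqref{eq:decomp} holds. Both $V_l$ and the last sum in \eqref{eq:decomp} are Lipschitz, zero at $t$, and free of the past, so the same is true of $\Phi_l$.

\paragraph{Step 4: conclusion.}
Take $(l,u)=(\Oo,0)$ in \eqref{eq:decomp}. By (C4) and (d), every term except the known $c_\Oo(0)$ is recoverable from $(\Oo,0)$ in its arm. Multiply the functions recovering these terms by $\mathbf{1}(A=a)/\pi(a\mid W)$, which is known by (C1), and add them to $c_\Oo(0)$. The result is $\psi_h$, and Lemma \ref{lem:weight} follows.

For Theorem \ref{thm:range}(1), condition on the fits. Let $\widetilde{P}$ have the true suspect components and the fitted trusted components. By the lemma, $|\widetilde{P}\widehat\psi_h-\theta(\widetilde{P})|\leq C'h$. Two point processes can be coupled so that they separate at a rate equal to the total absolute difference of their hazards. Hence $\|P-\widetilde{P}\|_{\mathrm{TV}}$ and $|\theta(P)-\theta(\widetilde{P})|$ have mean at most $C'\varepsilon_n$. The bound on $|\widehat\psi_h|$ now gives
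\[
\E|\widehat\theta-\theta|\leq C'\{h+h^{-r}(n^{-1/2}+\varepsilon_n)\}.
\]
The choice of $h$ completes the proof; when $h=1$, the estimator is bounded and the assertion is trivial. $\square$

\subsection{Two lemmas on mixtures}

We attach an independent clock to each exit, and a state is left when the first of its clocks rings. The \textit{kernel} $S(u,v)$, $0\leq u\leq v\leq t^*$, is the probability that a clock started at $u$ has not rung by $v$. A Markov hazard has kernel $\exp(-\int_u^v\lambda)$. We call a kernel \textit{simple} if it equals a finite sum
\[
1-\sum_i A_i(u)B_i(v),
\]
where $A_i$ and $B_i$ are smooth and, for some $s_i$, $A_i$ vanishes after $s_i$ and $B_i$ vanishes before $s_i$.

\begin{lemma}[Signed mixtures] \label{lem:signed}
Every simple kernel equals $\int\exp(-\int_u^v\lambda)\dd\nu(\lambda)$ for a finite signed measure $\nu$ on the continuous functions $\lambda:[0,t^*]\to[1/2,2]$. The measure has total mass one.
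\end{lemma}

\paragraph{Proof.}
Such mixtures form a linear space. If $b>0$ and $|b'/b|\leq1/2$, the hazard $1-b'/b$ is allowed and has kernel $\mathrm{e}^{-(v-u)}b(v)/b(u)$. For small $\epsilon$, put $b_1(s)=1/\{1+\epsilon A_i(s)\mathrm{e}^{-s}\}$ and $b_2(s)=1+\epsilon B_i(s)\mathrm{e}^{s}$. The four choices $b=b_1b_2,\,b_1,\,b_2,\,1$ combine to give
\[
\mathrm{e}^{-(v-u)}\Bigl\{\frac{b_1(v)}{b_1(u)}-1\Bigr\}\Bigl\{\frac{b_2(v)}{b_2(u)}-1\Bigr\}=\epsilon^2A_i(u)B_i(v).
\]
Indeed, both sides vanish unless $u<s_i<v$, and then $b_1(v)=b_2(u)=1$.

It remains to represent the constant $1$. Equivalently, we must write $\mathrm{e}^{z}$, for $z=v-u\in[0,t^*]$, as a signed mixture of ratios $b(v)/b(u)$. The functions $\mathrm{e}^{cz}$ with $|c|\leq1/2$ are such ratios. For $\omega\geq0$, the function $b(s)=1+\epsilon\cos(\omega s+\phi)$ with $\epsilon=1/(2+2\omega)$ is also allowed. Averaging its ratio over a uniform phase $\phi$ gives
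\[
1+\kappa(1-\cos\omega z),\qquad \kappa=(1-\epsilon^2)^{-1/2}-1\geq\epsilon^2/2 .
\]
Thus $1-\cos\omega z$ is a mixture with total variation at most $16(1+\omega)^2$.

Subtract from $\mathrm{e}^z$ a combination of five exponentials $\mathrm{e}^{cz}$ with the same derivatives of orders $0,\ldots,4$ at zero; the coefficients solve a Vandermonde system. Extend the remainder evenly, and multiply it by a smooth even cutoff equal to one on $[-t^*,t^*]$. The result is a compactly supported $C^4$ function that vanishes at zero. By Fourier inversion it equals $\int_0^\infty\zeta(\omega)(1-\cos\omega z)\dd\omega$ with $\zeta(\omega)=O\{(1+\omega)^{-4}\}$. This mixture has finite total variation. Setting $u=v$ gives the total mass. $\square$

\bigskip
The next lemma is the random-partition argument of \citet{robins1997}.

\begin{lemma}[Hiding a mixture in the covariates] \label{lem:hide}
Let $P_W$ be nonatomic, and let $\mu$ be a probability measure on nuisance vectors. Divide the covariate space into $N$ cells of equal probability, and draw $\eta$ from $\mu$ independently for each cell. The marginal law of a sample of size $n$ is within $n^2/N$ in total variation of $(P_W\times\int P_\eta\dd\mu)^n$. The estimand has mean $\int\theta(\eta)\dd\mu$ and variance at most $1/N$.
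\end{lemma}

\paragraph{Proof.}
The two sample laws coincide on the event that all observations fall in different cells, whose complement has probability at most $n^2/N$. The estimand is an average of $N$ independent variables in $[0,1]$. $\square$

\subsection{Proofs of Theorem \ref{thm:range}(2) and Proposition \ref{prop:np}}

\paragraph{Step 1: reduction to simple kernels.}
We work without covariates and write $P$ for the law of $(A,\overline{X})$. The density of a trajectory is a product over the visited states. The factor of a state is the product of the kernels of its exits, with $-\partial_vS$ in place of $S$ for the exit taken. No state is visited twice, so $P$ and $\theta$ are affine in each kernel and in $\pi$.

We will assign simple kernels to the suspect hazards in two or four ways, with first or mixed second difference $\partial$, so that
\begin{equation}\label{eq:goal}
\begin{aligned}
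&\partial P=0\ \text{ for all trusted kernels},\\
&\partial\theta=1\ \text{ for some simple trusted kernels}.
\end{aligned}
\end{equation}
We take $\pi=1/2$ unless stated otherwise. Any value of a suspect $\pi$ may be used, since it is an affine combination of allowed values.

By Lemma \ref{lem:signed} and Fubini's theorem, $\partial$ is integration against a finite signed measure $\nu$ of mass zero on allowed Markov values of the suspect components. Applying the lemma to the trusted kernels as well shows that $\int\theta\dd\nu\neq0$ for some allowed Markov values of the trusted components. Use these values in $\eta^*$. After normalization, the positive and negative parts of $\nu$ are probability measures with the same mixture of laws and different means of $\theta$. Let $\gamma$ be a third of the gap between these means. Lemma \ref{lem:hide} with $N\to\infty$ shows that the two average error probabilities of $T_n$ have a sum of at least $1-o(1)$. It therefore suffices to prove \eqref{eq:goal}.

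\paragraph{Step 2: the timetable.}
Put $\tau=t/K$ and $\delta=\tau/(20K)$. For a time $\sigma$, let $I(\sigma)=[\sigma,\sigma+\delta/4]$ and $J(\sigma)=[\sigma-\delta/4,\sigma+\delta/2]$. We use three kinds of clocks, all with simple kernels.
\begin{itemize}
\item A \textit{null} clock never rings.
\item A \textit{fast} clock rings between $\delta$ and $4\delta$ after entry, unless follow-up ends first. Take a partition of unity with $A_i$ supported in $[(i-1)\delta,(i+1)\delta]$, and let $B_i$ increase from $0$ to $1$ on $[(i+2)\delta,(i+3)\delta]$.
\item A \textit{scheduled} clock $[\sigma\to\sigma']$, with $\sigma'\geq\sigma+\tau/2$, has kernel $1-A(u)B(v)$. Here $0\leq A\leq1$, $A=1$ on $I(\sigma)$, $A=0$ outside $J(\sigma)$, and $B$ increases from $0$ to $1$ on $I(\sigma')$.
\end{itemize}

In each case below, $m$ is active in arm $a$, and $e$ is one of its suspect exits borrowed from that arm. Choose a path $q$ from O through $m$ to $j$. Let it use $e$ if the end of $e$ is the target or precedes it. If $l$ is reached after $i$ transitions of $q$, put $\sigma_l=i\tau$. By default, in both arms, the exit of $l$ on $q$ has the clock $[\sigma_l\to\sigma_l+\tau]$, and all exits off $q$ are null. The hypothetical process then follows $q$ on time and reaches $j$ before $t$.

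The clock of $(a,e)$ has two versions. Version $y=1$ is the default. Version $y=0$ is null if $e$ is on $q$, and is $[\sigma_m\to\sigma_m+\tau/2]$ otherwise. The versions agree unless $m$ is entered in $J(\sigma_m)$. If the hypothetical process enters $m$ in $I(\sigma_m)$, it reaches $j$ exactly when $y=1$. Thus $\partial_y\theta=1$ under the defaults.

\paragraph{Step 3: failure of (C1), (C2), or (C3).}
If (C1) fails, set $\pi(a)=0$. Then $\partial_yP=0$.

If (C3) fails at $m$, give a fast clock in arm $a$ to a suspect exit of $m$ that is not borrowed from that arm. This does not change $\theta$. Patients in arm $a$ leave $m$ before the two versions can differ, so $\partial_yP=0$.

If (C2) fails, let $l$ be active in arm $1-a$ and equal or precede $m$. Let $e'$ be a suspect exit of $l$ borrowed from arm $1-a$, and let $q$ pass through $l$. If $l=m$, label the arms so that $e$ can lead to $j$ whenever $e'$ can. Give $(1-a,e')$ two versions $z=1,0$ by the rule used for $e$. The law $P$ is a sum of one term for each arm, so $\partial_z\partial_yP=0$. When $z=0$, the value of $\theta$ does not depend on $y$. Indeed, if $l\neq m$, the process either stays in $l$ or leaves it off schedule and stops. If $l=m$, either $e'$ rings before $e$ can, or both lead away from $j$. Hence $\partial_z\partial_y\theta=1$.

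\paragraph{Step 4: nature's strategy.}
Now let (C1)--(C3) hold, and let (C4) fail for $m$, either because $\Oo\in\cD_m\setminus\cH_m$ or at an active state $l$. In the first case, let $q$ run from O to $m$ along exits that witness membership in $\cD_m$. In the second case, let $q$ pass through $l$, leave it by the offending exit $e_l$, and continue to $m$ in the same way.

We change the suspect arm-$a$ clocks at every state $g\notin\cH_m$ that precedes $m$ and, in the second case, is preceded by $l$. If $g\notin\cR_m$, all of them become null. If $g\in\cR_m\setminus\cH_m$, some suspect exit ends outside $\cH_m$; it becomes fast and the others become null.

All trusted exits of these states end outside $\cH_m$. Those of a state outside $\cR_m$ end outside $\cR_m\cup\{m\}$. Therefore, whatever the trusted kernels,
\begin{equation}\label{eq:trap}
\text{a patient in arm $a$ who enters such a state reaches $m$ within time $4K\delta$ or never.}
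\end{equation}
The changes do not affect the borrowed clocks at states of $q$. At an inactive state the changed clocks are not borrowed. An active state of $\cD_m$ on $q$ lies outside $\cR_m$ and is left by a trusted exit, so its suspect clocks were already null.

In the first case, \eqref{eq:trap} prevents entry into $m$ during $J(\sigma_m)$, because $4K\delta=\tau/5$ and $\sigma_m\geq\tau$. Hence $\partial_yP=0$, while $\partial_y\theta=1$.

\paragraph{Step 5: two blocked channels.}
In the second case, write $\sigma=\sigma_l$ and note that $\sigma_m\geq\sigma+2\tau$. The channel of $e_l$ and another channel of $l$ are blocked. We define versions $z=1,0$ of the suspect clocks of $l$, all of which are borrowed by (C3).
\begin{enumerate}[(i)]
\item Suppose that $e_l$ and another blocked exit $e'$ are both suspect. Version $z=1$ is the default, and version $z=0$ exchanges their clocks.
\item Suppose that $e_l$ is suspect and the trusted channel is blocked. Version $z=1$ is the default, and version $z=0$ gives $e_l$ the clock $[\sigma\to\sigma+\tau/2]$.
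\item Suppose that $e_l$ is trusted and a suspect exit $e'$ is blocked. Give $e'$ the clock $[\sigma\to\sigma+3\tau/2]$ if $z=1$ and $[\sigma\to\sigma+\tau/2]$ if $z=0$.
\end{enumerate}
Open suspect exits are null in both versions. The trusted channel can be open only in (i), where the product of the suspect kernels does not depend on $z$. In all three cases, after time $\sigma+3\tau/2+\delta/4$ this product is the same in both versions and no suspect clock rings. Thus, for a trajectory that reaches $m$, the factor of $l$ depends on $z$ only if the trajectory leaves $l$ through a blocked channel by that time. By \eqref{eq:trap}, it then enters $m$ before $J(\sigma_m)$, so the factor of $m$ does not depend on $y$. Hence $\partial_z\partial_yP=0$ for all trusted kernels.

When $z=1$, the hypothetical process follows the timetable, and $\partial_y\theta=1$. When $z=0$, it leaves $l$ during $I(\sigma+\tau/2)$, or during $I(\sigma+\tau)$ by an exit off $q$. At states off $q$ it can move only by fast clocks, each taking between $\delta$ and $4\delta$. If it next meets $q$ at a state $g$, it therefore does so outside $J(\sigma_g)$ and stays there. Thus $\partial_y\theta=0$ when $z=0$, and $\partial_z\partial_y\theta=1$. This proves \eqref{eq:goal} and Theorem \ref{thm:range}(2).

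\paragraph{Step 6: unrestricted histories.}
For Proposition \ref{prop:np}, let $l$ precede $m$ and have an exit $e'$ that is suspect in arm $a$ and not borrowed from it. Take the timetable of Step 2 with $q$ through $l$. Make $(a,e')$ null if $e'$ is on $q$, and fast otherwise. No patient in arm $a$ then enters $l$ during $I(\sigma_l)$ and leaves along $q$ during $I(\sigma_l+\tau)$, whereas the hypothetical process always does so. Apply the versions of $(a,e)$, and the hazards that represent them in Lemma \ref{lem:signed}, only after such histories. Use hazard $1$ after all other histories. Then $\partial_yP=0$ and $\partial_y\theta=1$, and Step 1 applies with these history-dependent hazards. $\square$

\subsection{Proof of Theorem \ref{thm:mr}}

We first prove that
\begin{equation}\label{eq:ident}
\Pi,\Pi'\in\mathcal{M}\ \text{ and }\ Q_\Pi=Q_{\Pi'}\quad\Longrightarrow\quad\theta(\Pi)=\theta(\Pi').
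\end{equation}
Let $\cS$ and $\cS'$ be scenarios for $\Pi$ and $\Pi'$. The two distributions have the same marginal for $\eta^*$, on which we condition. We obtain mixing measures $\mu$ and $\mu'$ with a common mixture $Q=\int P_\eta\dd\mu=\int P_\eta\dd\mu'$, and we must show that $\int\theta\dd\mu=\int\theta\dd\mu'$. If both scenarios are classical, both sides equal the $Q$-mean of the uncentered influence function at $\eta^*$. Otherwise we may assume that $\cS$ is verifiable, and we use only that $\cS'$ is admissible.

The hazards of $Q$ given the observed history are posterior means of the hazards being mixed. They obey the same bounds, and they agree with $\eta^*$ outside $\cS\cap\cS'$.

\paragraph{Step 1: errors in the core are visible.}
Let $l$ be in the core of arm $a$ for $\cS$, with suspect exit $e$, and suppose that $(a,e)\notin\cS'$. We show that $\xi=\lambda_e^a-\lambda_e^{*a}$ vanishes $\mu$-almost surely.

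Take a trusted path $\Oo=l_0,\ldots,l_p=l$, and let $\xi_i$ be the error in the total exit hazard of $l_i$. Verifiability gives $\xi_0=0$ and $\xi_p=\xi$, and $\pi$ is trusted. Consider the history that follows this path with entry times $u_1<\cdots<u_p$ and is still in $l$ at $u_{p+1}=v$. Its density under $Q$, relative to its density under $\eta^*$, is
\[
H(u_1,\ldots,u_p,v)=\E_\mu\exp\Bigl\{-\sum_{i=1}^p\int_{u_i}^{u_{i+1}}\xi_i(s)\dd s\Bigr\}.
\]
The $Q$-hazard of $e$ at this history is $\lambda_e^{*a}(v)-\partial_v\log H$. It must equal $\lambda_e^{*a}(v)$, so $\partial_vH=0$ almost everywhere. Since $H$ is Lipschitz, it is constant in $v$ on the closed simplex. Taking $u_1=\cdots=u_p=u$ gives
\[
\E_\mu\exp\Bigl\{-\int_u^v\xi(s)\dd s\Bigr\}=1\qquad\text{for all }u\leq v.
\]
As $\xi$ is bounded, a Taylor expansion yields $\E_\mu\int_u^v\xi=O\{(v-u)^2\}$ uniformly. The left side is additive over intervals, so it is zero. Equality therefore holds in Jensen's inequality, and $\int_u^v\xi=0$ almost surely. Letting $u$ and $v$ run over the rationals proves the claim.

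\paragraph{Step 2: errors outside the core.}
In every $\eta$ drawn from $\mu$, replace the hazards outside the cores of $\cS$ by those of $Q$. A process that leaves a core never returns to it, so the mixture is still $Q$. If $\pi\in\cS$, both cores are empty, and we also replace $\pi$ by its value under $Q$. The value $\theta(\eta)$ is unchanged, because borrowed hazards at non-core states preceding $j$ are trusted under $\cS$.

By Step 1, the modified vector differs from $\eta^*$ only in components of $\cS'$. A hazard $(a,e)$ can have become history dependent only if it lies in $\cS\cap\cS'$ and its state is outside the core of arm $a$. That state is inactive in arm $a$ for $\cS'$. Otherwise (C3) for $\cS'$ would show that $e$ is borrowed from arm $a$, and the state would be active for $\cS$.

Lemma \ref{lem:weight} for $\cS'$ thus applies both to the modified vectors and to those drawn from $\mu'$, with the same $\psi_h$. Both means of $\theta$ are within $C'h$ of $Q\psi_h$. Letting $h\to0$ proves \eqref{eq:ident}.

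\paragraph{Step 3: compactness.}
The space $\mathcal{K}$ is compact by the Arzel\`a--Ascoli theorem. Along a convergent sequence in $\mathcal{K}$, the hazards converge weak$^*$ in $L_\infty$. A trajectory density is a product of hazards in distinct time variables, which converges weak$^*$, and of survival factors, which converge uniformly. Hence $\eta\mapsto P_\eta$ is weakly continuous, and $\theta(\eta)$ is continuous for the same reason. It follows that $Q_\Pi$ and $\theta(\Pi)$ are continuous in $\Pi$.

The set $\mathcal{M}$ is a finite union of weakly compact sets. By \eqref{eq:ident}, the bounded nondecreasing function
\[
\varpi_0(x)=\sup\{|\theta(\Pi)-\theta(\Pi')|:\Pi,\Pi'\in\mathcal{M},\ d(Q_\Pi,Q_{\Pi'})\leq x\}
\]
tends to zero as $x\to0$. So does its least concave majorant.

\paragraph{Step 4: the error bound.}
Fix $\cS\in\mathfrak{F}$ and condition on the fit. Let $\widetilde\eta$ agree with $\widehat\eta$ on $\cS$ and with the truth elsewhere. The law $\widetilde\Pi$ of $(\widetilde\eta(W),\eta(W))$ belongs to $\mathcal{M}$ and has $\theta(\widetilde\Pi)=\theta$. Since the $f_k$ are bounded and $1$-Lipschitz, the distance $D=d(\widehat{Q},Q_{\widetilde\Pi})$ is at most $\varepsilon(\cS)$ plus a term with mean $O(n^{-1/2})$.

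Every $\Pi$ retained in step (ii) of the estimator satisfies $d(Q_\Pi,Q_{\widetilde\Pi})\leq2D+\rho_n$. All points of $I_n$ are therefore within $\varpi_0(2D+\rho_n)+\rho_n$ of $\theta$. Jensen's inequality for the concave majorant gives part (1).

Under the conditions of part (2), $D<\rho_n$ with probability tending to one. On this event $\widetilde\Pi$ is retained, so $I_n$ contains $[\theta-\rho_n,\theta+\rho_n]$. Since $\sqrt{n}\rho_n\to\infty$, this interval contains the one-step estimator with probability tending to one. $\square$

\subsection{Proofs of Propositions \ref{prop:rates} and \ref{prop:incomp}}

\paragraph{Clean stretches.}
Expand $V_\Oo(0)$ over the paths to $j$. A path without active states contributes a known amount. On any other path, the active states belong to one arm $a$. The contribution is an integral, over their entry and exit times, of the product of their factors $x_e$ and of known factors.

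A stretch with $p$ inactive states, begun at $v$ and completed at $s$, contributes a known passage density of at most $C'(s-v)^{p-1}$. Its clean replacement has $p'$ inactive states, with $1\leq p'\leq p$. The observed passage density of the replacement in arm $a$ is known and at least $(s-v)^{p'-1}/C'$. The two stretches start with the same channel, so they carry the same factor $x_e$.

Replace every stretch of the path in this way. Weight the patients of arm $a$ who follow the new path, up to and including the exit from its last active state, by the ratio of the hypothetical known factors to the observed known factors, divided by $\pi(a\mid W)$. This weight is bounded, and its mean is the contribution of the original path. Summing over paths gives an unbiased function. The error bound follows as in Step 4 of Section A.1.

\paragraph{Upper bound for the chain.}
Let $p(s)$ be the known hypothetical density of entry into state 2. Let $b(v,s)$ be the known arm-$a$ density of entry into 2 at $s$ after entry into 1 at $v$. Consider a patient in arm $a$ who enters 1 at $v\leq h$, enters 2 at $s$, and reaches $j$ at $s'\leq t$. Assign the weight
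\[
\frac{p(s)}{\pi(a\mid W)\,h\,b_{(\Oo,1)}(0,v)\,b(v,s)\,b_{(2,j)}(s,s')},
\]
with $b_e$ as in Section A.1, and assign zero to all other patients. The conditional mean is
\[
h^{-1}\int_0^h x(0,v)\int_v^tp(s)V_2(s)\dd s\dd v=V_\Oo(0)+O(h),
\]
and the second moment is $O(1/h)$. Taking $h=n^{-1/3}$ gives the upper bound.

\paragraph{Lower bound for the chain.}
Let $\chi(v)=(h-v)_+/4$ for small $h$. Under $\mu_h$, a type $\iota\in\{-1,1\}$ has probability $\{1+\iota\chi(0)\}/2$. In arm $a$, its hazard of $(2,j)$ is $1+\iota/2$, and its censoring survival function in O is
\[
\mathrm{e}^{-v}\{1+\iota\chi(v)\}/\{1+\iota\chi(0)\}.
\]
All other components equal those of $\eta^*$. In arm $a$, the joint density of the type and of entry into 1 at $v$ is
\begin{equation}\label{eq:joint}
\mathrm{e}^{-2v}\{1+\iota\chi(v)\}/2 .
\end{equation}
The marginal probability of remaining in O at $v$ and the marginal density of censoring there both equal $\mathrm{e}^{-2v}$.

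The mixture under $\mu_h$ therefore has density $1+O(h)$ relative to the mixture under $\mu_0$, and this density equals one outside an event of probability $O(h)$. The chi-squared divergence is $O(h^3)$. The incidence is strictly increasing in the constant hazard of $(2,j)$, so the means of $\theta$ under $\mu_h$ and $\mu_0$ differ by a fixed positive multiple of $h$. Let $h$ be a small multiple of $n^{-1/3}$, so that the two $n$-fold products are within $1/2$ in total variation. Lemma \ref{lem:hide} and the two-point testing bound give a minimax error of order at least $n^{-1/3}$.

\paragraph{Incompatibility.}
Under $\mu_h'$, let both types have probability $1/2$, with the same hazards of $(2,j)$ as before and censoring hazard $1$. Give the arm-$a$ clock of $(\Oo,1)$ the density $\mathrm{e}^{-v}\{1+\iota\chi(v)\}$ on $[0,t^*]$. Its hazard is allowed when $h$ is small, and $\mu_h'$ is carried by the scenario $\cS'$. The joint density \eqref{eq:joint} and the marginal behavior in O are the same as under $\mu_h$, so the two mixtures coincide. The mean of $\theta$ under $\mu_h'$ differs from that under $\mu_0$ by $O(\int\chi)=O(h^2)$. For a small fixed $h$, it therefore differs from the mean under $\mu_h$. Lemma \ref{lem:hide} then rules out uniform consistency over the union. $\square$

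\end{document}
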